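# Generalized Polyhedral Approximation: The Worst-Case Rate and a Geometrically Convergent Variant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsekas and Yu proved that their generalized polyhedral approximation algorithm, which mixes outer and inner linearization, converges asymptotically under a boundedness assumption. Under the same assumption we find its worst-case iteration count, up to factors depending only on the largest dimension $d$ of a linearized component, for every accuracy and every number $M\ge2$ of such components. For relative accuracy $\epsilon$, the worst case over $M$ is of order $1/\epsilon$ if $d\le2$, $(1/\epsilon)\log(1/\epsilon)$ if $d=3$, and $\epsilon^{-(d-1)/2}$ if $d\ge4$, whatever the total dimension. We then modify the refinement step, using exact convex computations within the individual components. Given a strictly feasible primal-dual start and solvable approximate problems, the modified method halves a bound on the duality gap at every iteration. It needs no boundedness assumption, and its approximate problems stay bounded in size.

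## 1. INTRODUCTION

Our subject is the extended monotropic program

$$\text{minimize}\ \ \sum_{i=1}^m f_i(x_i)\qquad\text{subject to}\ \ (x_1,\dots,x_m)\in S, \tag{1.1}$$

in which $S$ is a subspace and each $f_i:\Re^{n_i}\mapsto(-\infty,\infty]$ is closed, proper, and convex. The generalized polyhedral approximation (GPA) algorithm of Bertsekas and Yu [BeY09] replaces some components by outer linearizations and others by inner linearizations. It solves the resulting problem, and adds one cutting plane or break point to each linearization.

The main result of [BeY09], Prop. 5.6, gives asymptotic optimality along any subsequence on which the differentiation points converge and the resulting subgradients are bounded. It gives no rate. That paper also suggests that linearizing the components separately may speed up the method, and leaves open how to discard old cutting planes and break points.

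Rates are known for several related methods. The classical cutting plane method can need a number of iterations exponential in the dimension, by an example of Nemirovski ([HiL93], Ch. XV). Dimension-free rates hold for pure inner linearization when the remaining cost is smooth, and dually for pure outer linearization when it is strongly convex [Bac15]. The bounds closest to ours are the covering and volume estimates for dual dynamic programming [Lan22], [ZhS22], [Lec26]. These concern outer approximation, have exponent at least $d$ in the accuracy for $d$-dimensional states, and grow with the number of stages.

For scalar components, the sandwich method has an error that decreases quadratically in the number of pieces [BHR91]. There are also reductions to linear programming, whose size depends on subdeterminants in [HoS90] and is polynomial in [Chu16]. For low-dimensional components, a sequential combination of interior point and cutting plane steps uses a number of subgradients nearly linear in the sum of the dimensions [DJL22].

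Let $M$ be the number of linearized components and $d$ their largest dimension. We prove two results.

(a) *The worst-case rate of GPA.* Let $R_i$ and $L_i$ bound the diameters of the sets of differentiation points and of subgradients for the $i$th linearized component. Let $\rho=\sum_iR_iL_i/\epsilon\ge1$. Then at most $C_d\Phi_d(M,\rho)$ iterations have a duality gap of $\epsilon$ or more, where

$$\Phi_d(M,\rho)=\begin{cases}M\log(1+\rho/M)&\text{if }d=1,\\ \sqrt{\rho\min\{M,\rho\}}&\text{if }d=2,\\ \rho\log\big(1+\min\{M,\rho\}\big)&\text{if }d=3,\\ \rho^{(d-1)/2}&\text{if }d\ge4.\end{cases} \tag{1.2}$$

This holds for any mixture of outer and inner linearization, and it implies Prop. 5.6 of [BeY09]. The bound stays finite as $M\to\infty$ with $\rho$ fixed, although no smoothness or strong convexity is assumed. For all $M\ge2$ it is attained, up to a factor depending on $d$, on problems where no ties occur in the primal iterates or subgradients.

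(b) *A geometrically convergent variant.* Starting from a strictly feasible primal-dual pair, a multiscale refinement step reduces the duality gap to $2^{1-k}$ times its initial value in $k$ iterations. As in [BeY09], the approximate problems are assumed solvable. All old cutting planes and break points are discarded at each iteration. The number of new ones per component is bounded independently of $k$. For fixed $d$, it is polynomial in $M$ and in an asymmetry measure of the starting pair, and it is polylogarithmic if $d\le2$.

In (b) we count the approximate problems and their sizes. The refinement step uses exact convex computations in dimension at most $d$, and we claim no bound on arithmetic or subgradient complexity.

Section 2 collects the background. Sections 3 and 4 prove (a) and (b), and Section 5 treats special cases.

## 2. DUALITY AND THE GPA ALGORITHM

We write $f^\star$ for the conjugate of $f$, a prime for transposition, and $\|\cdot\|$ for the Euclidean norm. Let

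$$G_i(x_i,\lambda_i)=f_i(x_i)+f_i^\star(\lambda_i)-\lambda_i'x_i\ge0 .$$

For $x\in S$ and $\lambda\in S^\perp$ we have $\lambda'x=0$, so the duality gap is

$$\text{gap}(x,\lambda)=\sum_{i=1}^m\big(f_i(x_i)+f_i^\star(\lambda_i)\big)=\sum_{i=1}^mG_i(x_i,\lambda_i). \tag{2.1}$$

It bounds the suboptimality of both $x$ and $\lambda$. The optimal value of problem (1.1) is denoted by $f_{opt}$.

The indices are partitioned into sets $I$ (intact), $\underline I$ (outer), and $\bar I$ (inner). We put $J=\underline I\cup\bar I$, $M=|J|\ge1$, and $d=\max_{i\in J}n_i$. For finite sets $\Lambda_i$ and $X_i$, the outer linearization $\underline f_{i,\Lambda_i}$ and the inner linearization $\bar f_{i,X_i}$ are the polyhedral functions given by

$$\underline f_{i,\Lambda_i}(x_i)=\max_{\tilde\lambda\in\Lambda_i}\{\tilde\lambda'x_i-f_i^\star(\tilde\lambda)\},\qquad \bar f^{\,\star}_{i,X_i}(\lambda_i)=\max_{\tilde x\in X_i}\{\tilde x'\lambda_i-f_i(\tilde x)\}.$$

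Thus $\bar f_{i,X_i}$ is the largest convex function that agrees with $f_i$ on $X_i$.

At iteration $k$, let $\phi_i^k$ be $f_i$ for $i\in I$, and the current linearization for $i\in J$. GPA finds an *optimal pair* of the approximate problem, that is,

$$\hat x^k\in S,\qquad\hat\lambda^k\in S^\perp,\qquad\hat\lambda_i^k\in\partial\phi_i^k(\hat x_i^k)\quad\text{for all }i.$$

We denote the optimal value of this problem by $v_k$. To describe the enlargement step, let

$$(F_i,p_i^k)=\begin{cases}(f_i,\hat x_i^k)&\text{if }i\in\underline I,\\ (f_i^\star,\hat\lambda_i^k)&\text{if }i\in\bar I.\end{cases}$$

The algorithm picks $g_i^k\in\partial F_i(p_i^k)$ and adds it to $\Lambda_i$ or $X_i$, respectively. As in [BeY09], these steps are assumed executable.

Define the errors

$$e_i^k=\begin{cases}f_i(\hat x_i^k)-\phi_i^k(\hat x_i^k)&\text{if }i\in\underline I,\\ f_i^\star(\hat\lambda_i^k)-(\phi_i^k)^\star(\hat\lambda_i^k)&\text{if }i\in\bar I,\end{cases}\qquad\epsilon_k=\sum_{i\in J}e_i^k .$$

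They are nonnegative. Since nothing is discarded,

$$F_i(p_i^j)+(p_i^k-p_i^j)'g_i^j\le F_i(p_i^k)-e_i^k,\qquad j<k. \tag{2.2}$$

The next estimate is essentially contained in Section 5.2 of [BeY09].

**Proposition 2.1: (Error Bound)** We have $\text{gap}(\hat x^k,\hat\lambda^k)\le\epsilon_k$, and $|v_\ell-f_{opt}|\le\epsilon_k$ for all $\ell\ge k$.

**Proof:** If each $\psi_i$ lies pointwise between $\phi_i^k$ and $f_i$, then

$$\sum_i\psi_i(\hat x_i^k)\le v_k+\sum_{i\in\underline I}e_i^k,\qquad-\sum_i\psi_i^\star(\hat\lambda_i^k)\ge v_k-\sum_{i\in\bar I}e_i^k.$$

The choice $\psi_i=f_i$ gives the first claim. By weak duality, the choices $\psi_i=f_i$ and $\psi_i=\phi_i^\ell$ place $f_{opt}$ and $v_\ell$ in one interval of length $\epsilon_k$. **Q.E.D.**

## 3. RATE OF CONVERGENCE

We will show that at least half of $\epsilon_k$ comes from components whose error is at least a fixed fraction of their height above a certain affine minorant. We first count how often this can happen to one component. In this section, $C$ denotes constants that depend only on the dimension $n$ or $d$.

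### 3.1 A Single Component

The packing step below adapts the argument of [Dud74] and [BrI75], using Minty's parametrization [Min62]. Tracking values and slopes together in one dimension is familiar from the analysis of Newton's method in [Rad92].

**Proposition 3.1:** Let $h:\Re^n\mapsto[0,\infty]$ be convex, and let $0<t\le RL$. Consider a finite sequence $(p_k,g_k,e_k)$ with $g_k\in\partial h(p_k)$, $t\le e_k\le RL$, and $h(p_k)\le4e_k$. Assume that for $j<k$,

$$\|p_j-p_k\|\le R,\qquad\|g_j-g_k\|\le L,\qquad h(p_j)+g_j'(p_k-p_j)\le h(p_k)-e_k.$$

Then the length of the sequence is at most $C(RL/t)^{(n-1)/2}$ if $n\ge2$, and at most $C\big(1+\log(RL/t)\big)$ if $n=1$.

**Proof:** With $q=17/16$, partition $[0,\infty)$ into $H_0=[0,t/4]$ and $H_a=(tq^{a-1}/4,\,tq^a/4]$, $a\ge1$. Let $w_a$ be the length of $H_a$, so that $w_a\ge tq^a/68$. If $h(p_k)\in H_a$, then $4w_a\le e_k\le RL$. Hence at most $C(1+\log(RL/t))$ of the intervals are occupied. If $j<k$ and both $h(p_j)$ and $h(p_k)$ lie in $H_a$, the hypothesis and the subgradient inequality give

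$$g_j'(p_j-p_k)\ge3w_a,\qquad g_k'(p_k-p_j)\ge-w_a. \tag{3.1}$$

Remove the last index of each occupied interval; the number removed is within the claimed bound. By Eq. (3.1), every remaining index satisfies

$$\|g_j\|\ge3w_a/R\ge t/(23R). \tag{3.2}$$

Classify the remaining indices by four data: the value of $a$, the first coordinate $l$ at which $g_j$ has largest absolute value, the sign of that coordinate, and the power of two $Q$ with $Q/2<\|g_j\|_\infty\le Q$. Put $u_j=g_j/\|g_j\|_\infty$. For $j<k$ in one class, Eq. (3.1) yields

$$(u_j-u_k)'(p_j-p_k)\ge\frac{3w_a}{Q}-\frac{2w_a}{Q}=\frac{w_a}{Q}. \tag{3.3}$$

Coordinate $l$ of $u_j$ is constant on the class, so it contributes nothing to the left side.

Let $n=1$. Then Eq. (3.3) shows that each class has at most one member. The numbers $|g_j|$ lie in an interval of length $L$, so at most two values $Q>2L$ occur. By Eq. (3.2), at most $C(1+\log(RL/t))$ values of $Q$ occur in all. Among the indices with $g_j>0$, both $h(p_j)$ and $g_j$ are nondecreasing in $p_j$. The occupied pairs $(a,Q)$ therefore form a chain, and their number is at most the number of values of $a$ plus the number of values of $Q$. The indices with $g_j<0$ are symmetric, and the claim follows.

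Let $n\ge2$. Within a class, the $u_j$ form a set of diameter at most $U=4\sqrt n\min\{1,L/Q\}$. Delete coordinate $l$ from the vectors $p_j/R+u_j/U$. The resulting points of $\Re^{n-1}$ form a set of diameter at most 2. By Eq. (3.3) and the inequality $\|y+z\|^2\ge4y'z$, their squared distances are at least $4w_a/(RUQ)$. Also $RUQ\ge w_a$, by Eq. (3.2) and $w_a\le RL$. A comparison of volumes bounds the size of the class by

$$C\big(R\min\{Q,L\}/w_a\big)^{(n-1)/2}.$$

Again at most two values $Q>2L$ occur. The sums over $Q\le2L$ and over $a$ are geometric, and they give the result. **Q.E.D.**

### 3.2 The Mixed Case

**Proposition 3.2: (Rate of Convergence)** Let $\mathcal K$ be a set of iterations of GPA. Suppose that for each $i\in J$ the sets $\{p_i^k\mid k\in\mathcal K\}$ and $\{g_i^k\mid k\in\mathcal K\}$ have diameters at most $R_i>0$ and $L_i>0$, respectively. Let $\sigma=\sum_{i\in J}R_iL_i$ and $0<\epsilon\le\sigma$. There is a constant $C_d$, depending only on $d$, such that:

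(a) At most $C_d\Phi_d(M,\sigma/\epsilon)$ indices $k\in\mathcal K$ have $\epsilon_k\ge\epsilon$. All other $k\in\mathcal K$ have $\text{gap}(\hat x^k,\hat\lambda^k)<\epsilon$.

(b) Once more than $C_d\Phi_d(M,\sigma/\epsilon)$ iterations of $\mathcal K$ have been performed, $|v_\ell-f_{opt}|<\epsilon$ at every subsequent iteration $\ell$.

**Proof:** By Prop. 2.1, it is enough to prove the count in (a). Put $\sigma_i=R_iL_i$ and $\rho=\sigma/\epsilon$, and let $k_0$ be the first element of $\mathcal K$. For every other $k\in\mathcal K$, Eq. (2.2) gives

$$e_i^k\le(g_i^k-g_i^{k_0})'(p_i^k-p_i^{k_0})\le\sigma_i.$$

Let $\mathcal N\subset\mathcal K\setminus\{k_0\}$ be a set of $N<\infty$ indices with $\epsilon_k\ge\epsilon$. Since $\Phi_d\ge\log2$, it suffices to show that $N\le C\Phi_d(M,\rho)$.

Let $r$ minimize $\epsilon_k$ over $\mathcal N$. Define $h_i=G_i(\cdot,\hat\lambda_i^r)$ for $i\in\underline I$, and $h_i=G_i(\hat x_i^r,\cdot)$ for $i\in\bar I$. Each $h_i$ is nonnegative and differs from $F_i$ by an affine function. By Eq. (2.1) and Prop. 2.1, for $k\in\mathcal N$,

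$$\sum_{i\in J}h_i(p_i^k)\le\text{gap}(\hat x^k,\hat\lambda^r)+\text{gap}(\hat x^r,\hat\lambda^k)=\text{gap}(\hat x^k,\hat\lambda^k)+\text{gap}(\hat x^r,\hat\lambda^r)\le2\epsilon_k.$$

Let $a_i^k=e_i^k$ if $h_i(p_i^k)\le4e_i^k$, and $a_i^k=0$ otherwise. The errors replaced by zero sum to at most $\epsilon_k/2$. Hence

$$\sum_{i\in J}\min\{a_i^k,\epsilon\}\ge\epsilon/2,\qquad k\in\mathcal N. \tag{3.4}$$

Let $N_i(t)$ be the number of $k\in\mathcal N$ with $a_i^k\ge t$. For $0<t\le\sigma_i$, Eq. (2.2) and Prop. 3.1 show that $N_i(t)\le C(\sigma_i/t)^{(d-1)/2}$ if $d\ge2$, and $N_i(t)\le C(1+\log(\sigma_i/t))$ if $d=1$.

We combine these bounds by the truncation used for sums of weak-type functions, as in [StW69]. Let $\theta_i=\sigma_i/(4\rho)$ and $s_i=\min\{\epsilon,\sigma_i\}\ge\theta_i$. Since $\sum_i\theta_i=\epsilon/4$, Eq. (3.4) gives

$$\frac{N\epsilon}{4}\le\sum_{i\in J}\sum_{k\in\mathcal N}\big(\min\{a_i^k,s_i\}-\theta_i\big)\le\sum_{i\in J}\int_{\theta_i}^{s_i}N_i(t)\,dt .$$

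It remains to estimate the right side.

(1) If $d=1$, the $i$th integral is at most $Cs_i(2+\log(\sigma_i/s_i))\le4C\epsilon\log(1+\sigma_i/\epsilon)$. By concavity, the sum is at most $4C\epsilon M\log(1+\rho/M)$.

(2) If $d=2$, the $i$th integral is at most $C\sqrt{\sigma_is_i}$. The sum is at most $C\min\{\sigma,\sqrt{M\sigma\epsilon}\}$.

(3) If $d=3$, the $i$th integral is at most $C\sigma_i\log(4\min\{\sigma/\sigma_i,\rho\})$. Since $\sum_i\sigma_i\log(\sigma/\sigma_i)\le\sigma\log M$, the sum is at most $C\sigma\log(4\min\{M,\rho\})$.

(4) If $d\ge4$, the $i$th integral is at most $C\sigma_i\rho^{(d-3)/2}$. The sum is at most $C\sigma\rho^{(d-3)/2}$.

In each case, division by $\epsilon$ gives the required bound. **Q.E.D.**

If $\mathcal K$ is infinite, it follows that the gap tends to zero along $\mathcal K$ and that $v_\ell\to f_{opt}$. Together with the closedness of $f_i$ and $f_i^\star$, this gives Prop. 5.6 of [BeY09].

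### 3.3 Sharpness

For the lower bound we run many copies of a slow example at staggered times. For $d\ge2$, the individual copy is a version of Nemirovski's example. One more scalar component serves as a clock and removes the ties.

**Proposition 3.3: (Lower Bound)** For every $d\ge1$ there is $c>0$ with the following property. Let $M\ge2$, $\rho\ge1$, and $N=\lfloor c\,\Phi_d(M,\rho)\rfloor$. There exist a problem with $M$ outer linearized components of dimension at most $d$ and one intact polyhedral component, and an initialization of GPA, such that:

(a) The hypothesis of Prop. 3.2 holds for the set of all iterations, with $\sigma=8M$.

(b) For $k=1,\dots,N$, the solution $\hat x^k$ and the subgradients $g_i^k$ are unique, and the cost of $\hat x^k$ is at least $f_{opt}+\sigma/\rho$.

**Proof:** We may assume $N\ge1$. We first construct a convex function $\psi\ge0$ on $\Re^d$ and points $q_1,q_2,\dots$ with three properties: $\psi(0)=0$; $\psi$ is differentiable at 0 and at every $q_j$; and the tangent at $q_l$ is nonpositive at $q_j$ for $l<j$. We write $\psi(q_j)=\omega(j)$.

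For $d=1$, take $\psi(x)=\max\{0,x\}^2$, $q_j=2^{-j}$, and $\omega(t)=4^{-t}$. For $d\ge2$, take $\psi(x)=\max\{0,\|x\|-1\}$ and $\omega(t)=at^{-2/(d-1)}$. If $a=a(d)\in(0,1)$ is small, then $j-1$ caps of radius $\sqrt{2\omega(j)}$ cannot cover the unit sphere. So we can successively choose unit vectors $u_j$ with $u_l'u_j\le1-\omega(j)$ for $l<j$. The points $q_j=(1+\omega(j))u_j$ satisfy $u_l'q_j\le1$, as required.

*The problem.* Let $f_i=\psi$ for $i<M$, each with the single initial slope 0. Let $f_M(t)=t^2/2$, with initial slopes $2$ and $-1$. Given integer starting times $\tau_i\ge0$, define

$$z_i^k=\begin{cases}q_{k-\tau_i}&\text{if }k>\tau_i,\\0&\text{otherwise,}\end{cases}\qquad t_k=-(-2)^{-k},\qquad i<M,\quad k=1,\dots,N,$$

and put $(z^0,t_0)=(0,0)$. The intact component is

$$f_{M+1}(z,t)=\min\Big\{\sum_{k=0}^Nw_kt_k^2/2\ \Big|\ w\ge0,\ \sum_kw_k=1,\ \sum_kw_k(z^k,t_k)=(z,t)\Big\},$$

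and $S$ requires its argument to equal $(x_1,\dots,x_M)$. Then $f_{opt}=0$, and (a) holds with $R_i=4$ and $L_i=2$.

We show by induction that iteration $k\le N$ produces $(z^k,t_k)$. The first $M-1$ models are nonnegative and vanish at $z^k$. The model $\phi_M^k$ consists of the tangents at $-2t_k,4t_k,-8t_k,\dots$, and the first two are active at $t_k$. Hence $t_k$ is the unique minimizer of $\phi_M^k(t)+t^2/2$. Finally, $f_{M+1}(z,t)\ge t^2/2$, with equality only at the points $(z^j,t_j)$, because the $t_j$ are distinct. So $(z^k,t_k)$ is the unique solution. A dual solution exists by linear programming duality.

*The schedule.* Let $M'=\lceil(M-1)/2\rceil$ and $b=N/M'\le4N/M$. Take $\tau_i=\lfloor(i-1)b\rfloor$ for $i\le M'$, and $\tau_i=0$ otherwise. At least $M/4$ copies start at time 0. At time $k\le N$, exactly $\lceil k/b\rceil$ of the first $M'$ copies have started, and the $j$th most recent of them has $k-\tau_i\le jb+1$. The cost of $\hat x^k$ is therefore at least

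$$\max\Big\{\frac M4\,\omega(k),\ \sum_{j=1}^{\lceil k/b\rceil}\omega(jb+1)\Big\}.$$

We check that this is at least $8M/\rho$ when $c$ is small.

(1) If $d\ge4$, the first term is at least $aMc^{-2/(d-1)}/(4\rho)$.

(2) If $d\le2$ and $b\le1$, then $N\le c\rho$. The first $\lceil1/b\rceil$ summands total at least $\omega(3)/b\ge\omega(3)M/(4c\rho)$.

(3) If $d\le2$ and $b>1$, the first summand is at least $\omega(2b)$. For $d=2$ this is at least $aM/(64c^2\rho)$. For $d=1$ we have $1<b\le4c\log(1+\rho/M)$. Small $c$ thus forces $\rho/M\ge100$ and $\omega(2b)\ge(1+\rho/M)^{-1/2}\ge8M/\rho$.

(4) If $d=3$, the first term suffices for $k\le a\rho/32$. Let $k>a\rho/32$ and $\bar M=\min\{M,\rho\}$. Then $\log(1+\bar M)>a/(32c)$, so $\bar M$ is large when $c$ is small. For $c\le1/4$ we also have $b+1\le(\rho/\bar M)(1+\log(1+\bar M))$. Hence $k/(b+1)\ge(1+\bar M)^{1/2}$. Comparing the sum with an integral, we find that it is at least

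$$\frac ab\log\frac{k}{b+1}\ge\frac{a\log(1+\bar M)}{2b}\ge\frac{aM}{8c\rho}.$$

This covers all cases. **Q.E.D.**

Passing to the dual problem gives the same bound for pure inner linearization. The lower bound concerns the iterates. We do not claim that Prop. 3.2(b) is sharp for the values $v_k$.

## 4. MULTISCALE POLYHEDRAL APPROXIMATION

To improve on these rates, the refinement step must change. Our variant approximates each component on one level set, with an accuracy proportional to the height within that set. The number of points this takes depends on how close the current point is to the boundary of the set. A small stabilizing term will keep it away from the boundary.

Geometrically spaced break points are a known device for relative approximation (see, e.g., [MaS12]). The stabilizing term resembles the bounded slack variables of [MVD99], and its role is that of centering in interior point methods. Throughout this section, $\eta=1/26$ and $\theta=1-2\eta$. A *body* is a compact convex set with nonempty interior.

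### 4.1 Choice of Break Points

We use the theorem of Bronshtein and Ivanov [BrI75]: for $q\ge2$ and $0<\zeta\le1$, a compact convex subset of the unit ball of $\Re^q$ is within Hausdorff distance $\zeta$ of a polytope with at most $C_q\zeta^{-(q-1)/2}$ vertices. By applying it to a neighborhood of the set, we may require the polytope to contain the set.

**Proposition 4.1:** Let $P:\Re^n\mapsto[0,\infty]$ be closed and convex. Assume that $K=\{y\mid P(y)\le T\}$ is a body, and that $P\le\beta\le T$ on $r(K-K)$, where $0<r\le1/2$. Let $0<\delta\le T$. Then there is a set $Y\subset\text{int}(\text{dom}\,P)$, containing 0, with

$$|Y|\le C_n\log(2T/\delta)\,\log(1/r)\,r^{-\max\{n-2,0\}/2},$$

such that the inner linearization $\bar P$ of $P$ on $Y$ satisfies

$$\bar P(\theta y)\le P(y)+3\eta\beta+\delta,\qquad y\in K. \tag{4.1}$$

**Proof:** By John's ellipsoid theorem, we can choose linear coordinates in which $B\subset K-K\subset nB$, where $B=[-1,1]^n$. Note that $0\in K$, so $K\subset nB$.

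Put 0 and the vertices of $\eta rB$ in $Y$. On $\eta rB$, convexity gives $P\le P(0)+\eta\beta$, and hence $P(y)\ge2P(0)-P(-y)\ge P(0)-\eta\beta$. So Eq. (4.1) holds on $\eta rB$.

Next consider each level $t=\min\{T,\delta(1+\eta)^j\}$, each radius $\varrho=\eta r(1+\eta)^l\le n$, where $j,l\ge0$ are integers, and each facet $F$ of $B$. Define

$$A=F\cap\big\{y/\|y\|_\infty\ \big|\ P(y)\le t,\ \varrho\le\|y\|_\infty\le(1+\eta)\varrho\big\}.$$

The norm is linear on the cone generated by $F$. So $A$ is a perspective image of a compact convex set, and is compact and convex. If $A$ is nonempty, choose a polytope $A'$ with $A\subset A'\subset A+\frac{\eta r}{2n}B$ and at most $C_nr^{-\max\{n-2,0\}/2}$ vertices. For $n\le2$ take $A'=A$, and otherwise use [BrI75] in the hyperplane of $F$. Put the vertices of $\theta(1+\eta)\varrho A'$ in $Y$. This gives the stated bound on $|Y|$.

Each of these vertices has the form $\tau y+(1-\tau)w$, where $P(y)\le t$, $1-2\eta\le\tau\le1-\eta$, and $w\in(r/2)B$. It is therefore interior to $\text{dom}\,P$, and the value of $P$ there is at most $(1-\eta)t+2\eta\beta$.

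Now let $y\in K\setminus\eta rB$. Choose a level with $P(y)\le t\le(1+\eta)P(y)+\delta$, and the radius and facet that correspond to $y$. Then $\theta y$ is a convex combination of the associated vertices and 0, with weight at most $\eta$ on 0. Hence $\bar P(\theta y)\le(1-\eta)t+3\eta\beta$, which implies Eq. (4.1). **Q.E.D.**

### 4.2 The Algorithm

Fix $\nu\in(0,1]$, and define the constants

$$\alpha=(1-\eta)^2\theta,\qquad\xi=\frac{\eta^2}{2d},\qquad\Gamma=2d\Big(\frac{24}{\eta^2}\Big)^d\xi^{-d/\nu},\qquad s=\frac{\eta^2}{4\Gamma M}.$$

The algorithm maintains a pair $(x,\lambda)\in S\times S^\perp$, a number $\Delta>0$, and radii $r_i\in(0,s]$, $i\in J$. From these it forms $T=4\Delta/\eta$ and $\delta=\eta\Delta/M$, so that $sT=\delta/\Gamma$. It also forms

$$P_i(y)=\begin{cases}G_i(x_i+y,\lambda_i)&\text{if }i\in I\cup\bar I,\\ G_i(x_i,\lambda_i+y)&\text{if }i\in\underline I,\end{cases}\qquad K_i=\{y\mid P_i(y)\le T\},\qquad D_i=K_i-K_i.$$

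Let $\beta_i$ be the supremum of $P_i$ over $r_iD_i$ for $i\in J$, and let $\beta_i=P_i(0)$ for $i\in I$. We will maintain the condition

$$K_i\text{ is a body for all }i\in J,\qquad\sum_{i=1}^m\beta_i\le\Delta. \tag{4.2}$$

It implies $\text{gap}(x,\lambda)\le\Delta$. An iteration has three steps.

(1) **Linearization:** For $i\in J$, let $Y_i$ be the set given by Prop. 4.1 for $P_i$, and let $c_i$ be the centroid of $K_i$. Define polyhedral functions $\phi_i$ by

$$\begin{aligned}\phi_i(z)&=\underline f_{i,\lambda_i+Y_i}(z)+\max\{0,\ \delta+sc_i'(z-x_i)\},&&i\in\underline I,\\ \phi_i^\star(z)&=\bar f^{\,\star}_{i,x_i+Y_i}(z)+\max\{0,\ \delta+sc_i'(z-\lambda_i)\},&&i\in\bar I.\end{aligned}$$

We call the last term the *hinge*. For $i\in I$, let $\phi_i=f_i$.

(2) **Solution:** Find an optimal pair $(\hat x,\hat\lambda)$ for the minimization of $\sum_i\phi_i$ over $S$.

(3) **Update:** Set $(x^+,\lambda^+)=(1-\alpha)(x,\lambda)+\alpha(\hat x,\hat\lambda)$ and $\Delta^+=\Delta/2$. Set $r_i^+=\xi s$ if the $i$th hinge is positive at the optimal pair, and $r_i^+=\xi r_i$ otherwise.

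The vectors $x$ and $\lambda$ are feasible for the approximate problem and its dual. So step (2) can always be executed if the intact components are polyhedral or absent. For other intact components we assume that it can.

We call $(x^0,\lambda^0)\in S\times S^\perp$ *strictly feasible* if its gap is finite and

$$x_i^0\in\text{int}(\text{dom}\,f_i),\qquad\lambda_i^0\in\text{int}(\text{dom}\,f_i^\star),\qquad i\in J.$$

We start from such a pair, with positive gap, and put $\Delta=2\,\text{gap}(x^0,\lambda^0)$. The initial sets $K_i$, $i\in J$, are compact ([Roc70], Cor. 14.2.2) and contain 0 in their interiors. Let $\kappa\ge2$ be the least number such that $D_i\subset\kappa K_i$ for all these sets. It measures their asymmetry about the starting point.

We take $r_i=s/\kappa$ initially. Then $r_iD_i\subset sK_i$, so $\beta_i\le P_i(0)+\delta$, and Eq. (4.2) holds.

### 4.3 Convergence Analysis

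**Proposition 4.2: (Geometric Convergence with Bounded Memory)** Let the algorithm start from a strictly feasible pair, and assume that step (2) can be executed. Then for every $k$:

(a) $\text{gap}(x^k,\lambda^k)\le2^{1-k}\,\text{gap}(x^0,\lambda^0)$.

(b) The number of cutting planes or break points used for component $i\in J$ is at most

$$C\,(\kappa M)^{(1+\nu)\max\{n_i-2,0\}/2}\,\log^2(\kappa M),$$

where $C$ depends only on $d$ and $\nu$.

**Proof:** (a) We show that an iteration preserves Eq. (4.2). Let $(y_i,\mu_i)=(\hat x_i-x_i,\hat\lambda_i-\lambda_i)$ for $i\in I\cup\bar I$, and exchange the two entries for $i\in\underline I$. Then $\sum_iy_i'\mu_i=0$, and the inner and outer components obey the same formulas. We omit the index $i$ when considering one component, and write $\gamma=P(0)\le\beta\le\Delta$. From the definitions, $P^\star(0)=0$, and the function $P$ of the next iteration is

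$$P^+(w)=P(\alpha y+w)+P^\star(\alpha\mu)-\alpha\mu'(\alpha y+w). \tag{4.3}$$

*Optimality conditions.* Let $i\in J$. The conjugate of $\mu\mapsto\bar P^\star(\mu)+\max\{0,\delta+sc'\mu\}$ is

$$y\mapsto\min_{0\le u\le1}\{\bar P(y-usc)-u\delta\},$$

and $(y,\mu)$ satisfies Fenchel's equality for this pair of functions. So $y=z+usc$ for some $u\in[0,1]$ and $z$ with

$$\big[\bar P(z)+\bar P^\star(\mu)-z'\mu\big]+\big[\max\{0,\delta+sc'\mu\}-u(\delta+sc'\mu)\big]=0 .$$

Both brackets are nonnegative, so $u=1$ when the hinge is positive.

Put $a=\bar P^\star(\mu)+\gamma$ and $b=\bar P(z)$. These are nonnegative, since $0\in Y$ and $\bar P\ge P\ge0$. The last equation gives $a+b-\gamma\le y'\mu+\delta$. For $i\in I$, define $a$ and $b$ in the same way with $\bar P=P$ and $z=y$, so that $a+b-\gamma=y'\mu$. Adding, we obtain

$$\sum_{i=1}^m(a_i+b_i-\gamma_i)\le M\delta=\eta\Delta. \tag{4.4}$$

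In particular, $a_i\le2\Delta$ and $b_i\le2\Delta$ for all $i$.

*The conjugate.* Let $i\in J$, $E=3\eta\beta+\delta\le\Delta$, and $\alpha_1=(1-\eta)\theta$. For $w\in K$, Eq. (4.1) gives $\theta\mu'w\le a-\gamma+E+P(w)$. Thus

$$\alpha_1\mu'w-P(w)\le(1-\eta)(a-\gamma+E)-\eta P(w),\qquad w\in K.$$

The left side is concave in $w$ and equals $-\gamma$ at 0. It is at most $-\gamma$ where $P(w)=T$, because $\eta T=4\Delta$. Every segment from 0 to a point of $\text{dom}\,P\setminus K$ contains such a point, since $P$ is continuous on the segment. So the left side is at most $-\gamma$ outside $K$, and

$$P^\star(\alpha_1\mu)\le a+E-(1-\eta)\gamma\le3\Delta.$$

Since $\alpha=(1-\eta)\alpha_1$, convexity and Fenchel's inequality yield

$$P^\star(\alpha\mu)\le a-\gamma+5\eta\beta+\delta,\qquad\alpha\mu'w\le(1-\eta)P(w)+3\Delta\quad\text{for all }w. \tag{4.5}$$

*The new level set.* Combining Eqs. (4.3) and (4.5) with $P^\star(\alpha\mu)\ge-\gamma$, we get $P^+(w)\ge\eta P(\alpha y+w)-4\Delta$. Hence on $K^+=\{w\mid P^+(w)\le T/2\}$ we have

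$$0\le P(\alpha y+w)\le T/\eta.$$

Since $P(0)\le T/2$, convexity gives $(\eta/2)(\alpha y+K^+)\subset K$. Also, by Eq. (4.3), the function $\alpha\mu'w$ varies by at most $2T/\eta$ on $K^+$. Therefore $K^+$ is compact, and

$$(\eta/2)D^+\subset D\cap\{w\mid\alpha|\mu'w|\le T\}. \tag{4.6}$$

*The new gap.* We claim that

$$P(\alpha y+w)\le b+4\eta\beta+\delta,\qquad w\in r^+D^+. \tag{4.7}$$

Let $\tau=1-\alpha-\alpha us$, which lies in $[\eta,4\eta]$. If the hinge is zero, Eq. (4.6) gives $w\in\eta rD$. We then use the convex combination

$$\alpha y+w=\alpha z+(\alpha us)c+\tau(w/\tau), \tag{4.8}$$

in which $P(z)\le b$, $P(c)\le T$, and $P(w/\tau)\le\beta$.

If the hinge is positive, then $u=1$ and $w\in(\eta s/d)D$. Minkowski's inclusion for the centroid, $c-K\subset n_i(K-c)$, implies $D\subset(n_i+1)(K-c)$. So $c+w/(\alpha s)\in K$, and we use instead

$$\alpha y+w=\alpha z+\alpha s\big(c+w/(\alpha s)\big)+\tau\cdot0 .$$

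Since $sT\le\delta$, Eq. (4.7) follows in both cases.

By Eq. (4.6), we also have $\alpha|\mu'w|\le\delta$ on $r^+D^+$. Substituting this and Eqs. (4.5) and (4.7) in Eq. (4.3), we obtain

$$\beta^+\le(a+b-\gamma)-\alpha^2y'\mu+9\eta\beta+3\delta .$$

For $i\in I$ the same bound holds without the term $3\delta$, because $P(\alpha y)\le b+4\eta\gamma$ and $P^\star(\alpha\mu)\le\alpha(a-\gamma)\le a-\gamma+4\eta\gamma$. Adding over $i$ and using Eq. (4.4),

$$\sum_{i=1}^m\beta_i^+\le13\eta\Delta=\Delta^+.$$

*The interior.* Let $i\in J$ and $Z=K\cap(-K)$, a set that contains $rD$. For $w\in\eta Z$, Eq. (4.8) gives $P(\alpha y+w)\le T$, and Eq. (4.5) gives $-\alpha\mu'w\le T+3\Delta$. By Eq. (4.3),

$$P^+(w)\le P^+(0)+2T+3\Delta\le3T.$$

Since $P^+(0)\le\Delta/2$, convexity implies $P^+(w/12)\le T/2$. Thus

$$(\eta/12)Z\subset Z^+. \tag{4.9}$$

So $K^+$ is a body, and Eq. (4.2) is preserved. This proves (a).

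(b) We must bound the radius $r$ from below. Write $n=n_i$, and consider the ratio

$$V=\text{vol}(Z)/\text{vol}(D),\qquad r^d\le V\le1.$$

Suppose that the hinge is zero at some iteration. Then $|\mu'c|\ge\delta/s=\Gamma T$, and $\pm c\in D$. Since $D$ is symmetric, its largest section orthogonal to $\mu$ is the central one, by the Brunn–Minkowski inequality. Moreover, $D$ contains the two cones over this section with apexes $\pm c$. It follows that the slab $\{w\mid|\mu'w|\le2T\}$ contains at most a fraction $2n/\Gamma$ of the volume of $D$. Since $\alpha\ge1/2$, Eqs. (4.6) and (4.9) give

$$V^+\ge\Big(\frac{\eta^2}{24}\Big)^n\frac{\Gamma}{2n}\,V\ge\xi^{-d/\nu}V. \tag{4.10}$$

At any iteration we have $r=\xi^j\bar r$. Here $\bar r\in\{s/\kappa,\ \xi s\}$ is the radius at the start or just after the last positive hinge, and $j$ is the number of iterations since then. By Eq. (4.10), $\bar r^{\,d}\xi^{-jd/\nu}\le1$, that is, $\xi^j\ge\bar r^{\,\nu}$. Therefore

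$$r\ge(\xi s/\kappa)^{1+\nu}\ge C^{-1}(\kappa M)^{-(1+\nu)}.$$

Since $T/\delta=4M/\eta^2$, the count follows from Prop. 4.1. **Q.E.D.**

## 5. SPECIAL CASES

### 5.1 Averages of Low-Dimensional Functions

Consider minimizing

$$f_0(x)+\frac1M\sum_{i=1}^M\psi_i(A_ix),$$

where $f_0$ is closed, proper, and convex with compact domain, each $A_i$ has $d$ rows, and each $\psi_i$ is convex and $L$-Lipschitz. Suppose that the sets $A_i(\text{dom}\,f_0)$ have diameter at most $R$. Apply GPA with $f_0$ intact and the other terms outer linearized separately.

Then Prop. 3.2 holds with $\sigma=2LR$. For $d\le2$, the error $f_{opt}-v_k$ is $O(LR/k)$. For $d=3$ it is $O(LR\log k/k)$, and for $d\ge4$ it is $O(LR\,k^{-2/(d-1)})$. The constants depend neither on $M$ nor on the dimension of $x$. By contrast, the classical method linearizes the whole sum, and its worst-case count over Lipschitz costs is exponential in the dimension of $x$.

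### 5.2 Network Optimization and Monotropic Programming

Suppose that all components are scalar and linearized, and that a strictly feasible pair is given. By Prop. 4.2, reducing the gap by a factor $\epsilon$ takes at most $1+\lceil\log_2(1/\epsilon)\rceil$ linear programs, with $O(\log^2(\kappa M))$ pieces per component. No subdeterminants enter these bounds. The hinges do not couple the components. So when $S$ is the circulation subspace of a graph, each of these programs is a linear minimum cost flow problem with parallel arcs.

## 6. CONCLUSIONS

Under the boundedness assumption of Bertsekas and Yu, the worst-case iteration count of GPA with at least two linearized components is given by Eq. (1.2), up to factors depending on $d$. At a fixed relative accuracy it is bounded independently of the number of components, and its form changes at $d=3$. From a strictly feasible start, multiscale refinement gives a geometric rate in every dimension, with approximate problems of bounded size.

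Our constants grow rapidly with $d$, so both results are most useful for problems with many small components. We have not determined whether the exponent in Prop. 4.2(b) is best possible, or how accurately the refinement step has to be computed.
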